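\documentclass[a4paper,onecolumn,notitlepage,nofootinbib,pra,aps,10pt]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,mathtools,times}
\usepackage{physics}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Universality of Parameterized IQP Circuits with Logarithmically Many Non-Commuting Gates in Place of Hidden Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generative models built from parameterized instantaneous quantum polynomial (IQP) circuits can be trained on a classical computer, but they represent every distribution on $n$ bits only after $\Theta(n)$ hidden qubits are added. We show that a few non-commuting gates can replace all of the hidden qubits. The extra gates are Pauli rotations and phase shifts of the all-zero state. They may depend on the target and, as in earlier universality results, the number of commuting gates may be exponential. One extra gate gives fidelity above $0.99$ with every distribution, $t$ gates give squared Hellinger error at most $2^{-2^t}$ for every $n$, and $\lceil\log_2 n\rceil$ gates give every distribution exactly. Classical estimation of the training loss slows down by a factor $O(2^t)$, which is at most linear in $n$. For this gate set, the exact threshold is optimal up to an additive constant, and the doubly exponential rate is optimal for large $n$. We also separate the two resources in circuit size. If non-commutativity is confined to one hidden qubit but may be used repeatedly, polynomial-size circuits with hidden qubits exactly reproduce every classical sampler of logarithmic depth and remain classically trainable. Ordinary IQP circuits need exponentially many gates to reproduce some of these samplers exactly, however many hidden qubits they have.
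\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

Parameterized IQP circuits \cite{shepherd,bjs} have become a standard example of a quantum generative model that is trained classically and sampled on a quantum computer \cite{recio}. The expectation values that enter the training loss can be estimated by a Monte Carlo method \cite{vdn}, whereas sampling is believed to be classically hard.

The price is expressivity, since some distributions are out of reach already on two qubits \cite{recio}. Kurkin, Shen, Pielawa, Wang and Dunjko \cite{note,kernel} proved that every distribution on $n$ bits becomes available if $n+1$ hidden qubits are added and traced out, and asked how far this overhead can be reduced. Bak\'o \emph{et al.} \cite{fractional} showed that it must remain linear: $(n-3)/2$ hidden qubits do not suffice. They also asked whether the circuit class can be relaxed so that it gains expressivity and stays classically trainable. Their relaxation by fractional Hadamard gates is more expressive, but it is subject to the same lower bound. A trade-off between hidden qubits and the circuit that prepares the input state was suggested in Ref.~\cite{conditional}.

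We study a different relaxation. We insert $t$ gates that do not commute with the rest of the circuit, each a Pauli rotation or a phase shift of $\ket{0^n}$, and call the result a $t$-doped IQP circuit. Table~\ref{tab} lists our bounds. The error can be made arbitrarily small with no hidden qubits and with $t$ independent of $n$, and it vanishes at $t=\lceil\log_2n\rceil$. The cost of classical estimation grows as $2^t$, so exact universality is reached while that overhead is still linear in $n$. The Pauli rotations in these constructions depend on the target. With at most $t$ hidden qubits they can be replaced by fixed single-qubit Clifford gates.

\begin{table}[h]
\caption{Worst-case performance over all target distributions on $n$ bits. The upper bounds use no hidden qubits. The first two lower bounds allow $m$ hidden qubits. Error is squared Hellinger distance, $C$ is an absolute constant, and the number of commuting gates is unrestricted.}\label{tab}
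\begin{ruledtabular}
\begin{tabular}{lll}
Quantity & Upper bound & Lower bound\\
\hline
Error with $t$ Pauli rotations & $2^{-t}/2$ & $2^{-t}/100$, if $n\ge 8(m+t+2)$\\
Error with $t$ gates of either type & $2^{-2^t}$ & $2^{-C2^t}$, if $n\ge C2^t(m+1)$\\
Gates of either type needed for zero error & $\lceil\log_2n\rceil$ & $\log_2n-7$, if $m=0$\\
\end{tabular}
\end{ruledtabular}
\end{table}

Any universal model has exponentially many parameters, as Ref.~\cite{note} points out. We therefore also ask what happens at polynomial size. We exhibit a distribution in which every bit is an AND of fair coins, and which IQP circuits with any number of hidden qubits cannot generate exactly with fewer than $2^{n/4}/5$ gates. Allowing non-commuting gates on a single hidden qubit brings the cost down to a polynomial, for this and every other sampler of logarithmic depth.

The terminology comes from Clifford circuits, which remain simulable with logarithmically many non-Clifford gates \cite{ag} and form approximate designs with a number of them that does not depend on $n$ \cite{haferkamp}. The closest constructions come from state preparation. The method of uniformly controlled rotations \cite{gr,mottonen} corresponds to $t=n$ in our model. The state synthesis algorithms of Refs.~\cite{irani,rosenthal} use few queries to an arbitrary Boolean function, and like ours they begin by flattening the target, but they use ancillas and do not limit the number of non-commuting gates. Other borrowed ideas are credited where they are used.

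Section~\ref{s:prelims} defines the model, Section~\ref{s:results} contains the theorems and their proofs, and Section~\ref{s:discussion} discusses their scope.

\section{Preliminaries}\label{s:prelims}

We identify bitstrings with elements of $\F^n$ and write $\chi_a(x)=(-1)^{a\cdot x}$. The operators $X_a$ and $Z_a$ apply $X$ and $Z$ to the qubits in the support of $a$. An expectation over bitstrings is always uniform.

\begin{definition}[Doped IQP circuit]
An IQP block is a product of $X$-rotations $e^{i\theta X_a}$. A doping gate is either
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item a Pauli rotation $e^{i\theta P}$, where $P\propto X_aZ_s$ is a Hermitian Pauli string with $s\neq0$, or
\item a zero-state phase gate $R(\varphi)=e^{i\varphi\ket{0\cdots0}\bra{0\cdots0}}$.
\end{enumerate}
A $t$-doped IQP circuit applies IQP blocks and at most $t$ doping gates, in any order, to $\ket{0\cdots0}$. It is Pauli-doped if it has no gate of type (ii). The string $s$ is the shift of the Pauli rotation, and the rank of the circuit is the dimension of the span of its shifts. The output distribution is obtained by measuring $n$ visible qubits in the computational basis and discarding the other $m\ge0$ qubits, which are called hidden.
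\end{definition}

The case $t=0$ is the model of Refs.~\cite{recio,note}. Up to bit flips, $R(\varphi)$ is a multi-controlled phase gate.

We work in the Hadamard basis. The \emph{wavefunction} of a state $\sum_y\psi_y\ket{y}$ is $f=\sum_y\psi_y\chi_y$. The inner product of two states is $\E\,\bar fg$, and the initial state is $f\equiv1$. The gates act by
\begin{equation}\label{eq:action}
X_af=\chi_af,\qquad (Z_sf)(x)=f(x+s),\qquad R(\varphi)f=f+(e^{i\varphi}-1)\,\E f .
\end{equation}
An IQP block thus multiplies $f$ by $e^{i\phi}$, where $\phi$ is an arbitrary real function, and it uses one rotation for each character in the expansion of $\phi$. With hidden qubits we write $f(x,z)$, where $z\in\F^m$, and the output distribution is
\begin{equation}\label{eq:output}
q(y)=\E_z\,\big|\E_x f(x,z)\chi_y(x)\big|^2 .
\end{equation}

\begin{definition}[Profile]
The profile of a wavefunction $f$ along a subspace $V$ is $A(x)=\E_{v\in V}|f(x+v)|^2$. It has mean one and is $V$-invariant, that is, constant on the cosets of $V$.
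\end{definition}

\begin{definition}[Error]
The squared Hellinger distance of two distributions is $\Delta(p,q)=1-\sum_y\sqrt{p(y)q(y)}$. Their fidelity is $(1-\Delta)^2$.
\end{definition}

The total variation distance $\delta$ satisfies $\Delta\le\delta\le\sqrt{2\Delta}$. If $f$ and $g$ have output distributions $p$ and $q$, the Cauchy--Schwarz inequality gives $\Delta(p,q)\le1-|\E\,\bar fg|$.

\section{Results}\label{s:results}

\subsection{Approximate universality}

The construction has three ingredients. With $\ell$ Pauli rotations we can redistribute weight arbitrarily inside every coset of an $\ell$-dimensional subspace. One zero-state phase gate can set the total weights of the cosets, provided none exceeds four times the average. Finally, the phases of the target amplitudes and the subspace can be chosen so that the cosets have nearly equal weight.

The first lemma is a form of the conditional splitting step of Refs.~\cite{gr,mottonen} that costs one doping gate per step.

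\begin{lemma}\label{l:split}
Let $V\subseteq\F^n$ have basis $s_1,\dots,s_\ell$, let $f$ have profile $A$ along $V$, and let $g$ be a $V$-invariant wavefunction with $|g|^2=A$. Then $g$ can be mapped to $f$ by the $\ell$ gates $e^{i\frac\pi4Z_{s_j}}$ and at most $2^{n+1}-2^{n-\ell}$ $X$-rotations.
\end{lemma}

\begin{proof}
Let $V_j$ be the span of $s_1,\dots,s_j$ and let $A_j$ be the profile of $f$ along $V_j$. Then $A_0=|f|^2$, $A_\ell=A$, and
\begin{equation}\label{eq:average}
A_j(x)=\tfrac12\big(A_{j-1}(x)+A_{j-1}(x+s_j)\big).
\end{equation}
Choose $a\in V_{j-1}^\perp$ with $a\cdot s_j=1$. The function $\chi_a\,(A_{j-1}-A_j)$ is $V_j$-invariant, and its absolute value is at most $A_j$. Hence there is a $V_j$-invariant function $\alpha$ with values in $[-\pi/4,\pi/4]$ such that $A_{j-1}=A_j(1+\chi_a\sin2\alpha)$. Apply to $\sqrt{A_j}$ first the block $e^{i\alpha\chi_a}$ and then the gate $e^{i\frac\pi4Z_{s_j}}$. The result is
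\begin{equation}
\sqrt{A_j}\;\frac{e^{i\alpha\chi_a}+ie^{-i\alpha\chi_a}}{\sqrt2}
=e^{i\pi/4}\sqrt{A_j}\,(\cos\alpha+\chi_a\sin\alpha)=e^{i\pi/4}\sqrt{A_{j-1}} .
\end{equation}
The block uses only the $2^{n-j}$ characters in $a+V_j^\perp$.

Write $g=u\sqrt A$ with $u$ $V$-invariant and $|u|=1$. Multiplication by $u$ commutes with all the gates above. The steps $j=\ell,\dots,1$ therefore turn $g$ into a function of modulus $|f|$, and a last block of $2^n$ rotations corrects its phase.
\end{proof}

The second lemma is one round of exact amplitude amplification \cite{grover,bhmt}, arranged so that no flag qubit is needed.

\begin{lemma}\label{l:prepare}
Let $f$ have profile $A$ along a subspace of dimension $\ell$. If $A\equiv1$, then $f$ can be prepared with $\ell$ Pauli rotations as the only doping gates. If $A\le4$ everywhere, it can be prepared with $\ell$ Pauli rotations and one gate $R(\varphi)$. In both cases $2^{n+1}$ $X$-rotations suffice.
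\end{lemma}

\begin{proof}
In the first case use Lemma~\ref{l:split} with $g\equiv1$. In the second, let $\beta=\arccos(1-A/2)$ and prepare $b=e^{i\beta}$ with $2^{n-\ell}$ $X$-rotations. The mean $\mu=\E b$ has real part $1-\frac12\E A=\frac12$, so $|\mu-1|=|\mu|\neq0$. Choose $\varphi$ with $e^{i\varphi}\mu=\mu-1$. By Eq.~\eqref{eq:action}, $R(\varphi)b=b-1$, and $|b-1|^2=2-2\cos\beta=A$. Now use Lemma~\ref{l:split} with $g=b-1$.
\end{proof}

To make the profile flat we build the subspace one direction at a time, so that a potential is at most squared in each step. Arguments of this kind are used in the analysis of linear hashing \cite{alon,jkz}.

\begin{lemma}\label{l:flat}
Let $p$ be a distribution on $\F^n$, let $0\le\ell\le n$, and put $K=2^\ell$. For each of the following inequalities separately, there are a wavefunction $f$ with output distribution $p$ and an $\ell$-dimensional subspace, along which $f$ has profile $A$, that satisfy it:
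\begin{equation*}
\text{(i)}\ \ \E(A-1)^2\le1/K,\qquad\text{(ii)}\ \ \E\,e^{\frac34KA}\le4^K,\qquad\text{(iii)}\ \ \E|f|^{10}\le120 .
\end{equation*}
\end{lemma}

\begin{proof}
Let $f=\sum_y\omega_y\sqrt{p(y)}\,\chi_y$, where the $\omega_y$ are independent and uniform on the unit circle. For every $x$ and $k$, a sum over multi-indices $\nu$ gives
\begin{equation}\label{eq:moments}
\E_\omega|f(x)|^{2k}=\sum_{|\nu|=k}\binom{k}{\nu}^2\prod_yp(y)^{\nu_y}\le k!\sum_{|\nu|=k}\binom{k}{\nu}\prod_yp(y)^{\nu_y}=k!\,.
\end{equation}
It follows that
\begin{equation}\label{eq:start}
\E_\omega\big(|f(x)|^2-1\big)^2\le1,\qquad\E_\omega\,e^{\frac34|f(x)|^2}\le4,\qquad\E_\omega|f(x)|^{10}\le120 .
\end{equation}
Averaging over $x$ and fixing $\omega$ proves (iii), and also (i) and (ii) for $\ell=0$.

We keep $f$ and enlarge the subspace. If $W$ is a real function that is invariant under a proper subspace $V$, then some $s\notin V$ satisfies
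\begin{equation}\label{eq:greedy}
\E_x\,W(x)W(x+s)\le(\E W)^2 .
\end{equation}
Indeed, the left side has average $(\E W)^2$ over all $s$, and it equals $\E W^2\ge(\E W)^2$ for $s\in V$.

Let $A$ and $A'$ be the profiles along $V$ and along the span of $V$ and $s$. They are related as in Eq.~\eqref{eq:average}. With $W=A-1$, Eq.~\eqref{eq:greedy} gives $\E(A'-1)^2\le\frac12\E(A-1)^2$. With $W=e^{\frac34|V|A}$, it gives $\E\,e^{\frac34\cdot2|V|A'}\le(\E\,e^{\frac34|V|A})^2$. Induction proves (i) and (ii).
\end{proof}

\begin{theorem}[Approximate universality without hidden qubits]\label{t:approx}
For every $n$ and every distribution $p$ on $\{0,1\}^n$, there are circuits on $n$ qubits whose output distributions $q$ satisfy the following.
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item With $t\ge0$ Pauli rotations as the only doping gates, $\Delta(p,q)\le2^{-t}/2$.
\item With $t-1\ge0$ Pauli rotations and one gate $R(\varphi)$, $\Delta(p,q)\le2^{-2^t}$.
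\item With one gate $R(\varphi)$ as the only doping gate, $\Delta(p,q)<0.004$. In particular the fidelity exceeds $0.99$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $t\le n$, since the profile along $\F^n$ is constant and Lemma~\ref{l:prepare} then gives zero error with $n$ Pauli rotations.

Suppose $f$ has output distribution $p$ and profile $A$ along $V$, and let $A'\ge0$ be $V$-invariant with mean one. Put $f'=f\sqrt{A'/A}$ where $A>0$, and $f'=\sqrt{A'}$ elsewhere. Then $f'$ has profile $A'$, and its output distribution satisfies
\begin{equation}\label{eq:rescale}
\Delta(p,q)\le1-\E\,\bar ff'=1-\E\sqrt{AA'} .
\end{equation}

(a) Use Lemma~\ref{l:flat}(i) with $\ell=t$, and take $A'\equiv1$. Lemma~\ref{l:prepare} prepares $f'$, and
\begin{equation}
1-\E\sqrt A=\tfrac12\E(\sqrt A-1)^2\le\tfrac12\E(A-1)^2\le2^{-t}/2 .
\end{equation}

(b) Use Lemma~\ref{l:flat}(ii) with $K=2^{t-1}$. Let $A'$ be the convex combination of $\min(A,4)$ and the constant $4$ that has mean one. Then $A'\le4$, so Lemma~\ref{l:prepare} prepares $f'$. Also $\sqrt{AA'}\ge\min(A,4)$. Since $\max(u,0)\le e^{\frac34Ku}$ for all real $u$ and $e^3>16$,
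\begin{equation}
\Delta(p,q)\le\E\max(A-4,0)\le e^{-3K}\,\E\,e^{\frac34KA}\le(4e^{-3})^K\le4^{-K}=2^{-2^t}.
\end{equation}

(c) Take $f$ from Lemma~\ref{l:flat}(iii). Let $g$ have the phase of $f$ and modulus $\min(|f|,c)$, where $c=1.84$. For $r\ge c$, the ratio $(r-c)^2/r^{10}$ is largest at $r=5c/4$. Therefore
\begin{equation}
\|f-g\|^2=\E|f-g|^2\le120\cdot\frac{4^8}{5^{10}c^8}<0.08^2 .
\end{equation}
Hence $\|g\|>0.92$, and the wavefunction $g/\|g\|$ has modulus at most $2$. Lemma~\ref{l:prepare} with $\ell=0$ prepares it. The distance from $f$ to the line spanned by $g$ is less than $0.08$, so the overlap exceeds $\sqrt{1-0.08^2}>0.996$.
\end{proof}

\subsection{Exact universality}

The error in Theorem~\ref{t:approx}(b) comes from the cosets whose weight exceeds four times the average. Their fraction decays doubly exponentially in $t$, so after logarithmically many steps none is left.

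\begin{theorem}[Exact universality without hidden qubits]\label{t:exact}
Every distribution on $\{0,1\}^n$ is exactly the output distribution of a $\lceil\log_2n\rceil$-doped IQP circuit on $n$ qubits. The circuit has at most $2^{n+1}$ $X$-rotations and at most one gate $R(\varphi)$, and its other doping gates are Clifford gates $e^{i\frac\pi4Z_s}$.
\end{theorem}

\begin{proof}
For $n=1$ a single $X$-rotation suffices. For $n\ge2$, use Lemma~\ref{l:flat}(ii) with $\ell=\lceil\log_2n\rceil-1$, so that $n\le2K$. At every point $x$,
\begin{equation}\label{eq:pointwise}
e^{\frac34KA(x)}\le2^n\,\E\,e^{\frac34KA}\le2^n4^K\le16^K<e^{3K}.
\end{equation}
Thus $A<4$ everywhere, and Lemma~\ref{l:prepare} prepares $f$ itself.
\end{proof}

For comparison, the construction of Ref.~\cite{note} uses $2n+1$ qubits and $2^{2n+1}$ phases. The shifts $s$ in our circuits depend on the target and may have high weight. A few hidden qubits remove both features.

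\begin{corollary}[Fixed architecture]\label{c:fixed}
In Theorem~\ref{t:approx}(a), Theorem~\ref{t:approx}(b) and Theorem~\ref{t:exact}, the same errors are achieved if each Pauli rotation is replaced by one hidden qubit and one single-qubit gate $e^{i\frac\pi4Z}$ on that qubit, with the other gates now acting on all qubits. Only the angles then depend on the target.
\end{corollary}

\begin{proof}
Take $m=\ell$ hidden qubits and let $V$ be spanned by their coordinates. Put $f(x,z)=\sum_y\omega_{y,z}\sqrt{p(y)}\chi_y(x)$ with independent uniform phases $\omega_{y,z}$. By Eq.~\eqref{eq:output} its output distribution is $p$. The profile $A(x)=\E_z|f(x,z)|^2$ is an average of $K=2^\ell$ independent variables of mean one that satisfy Eq.~\eqref{eq:start}. So each of the inequalities (i) and (ii) of Lemma~\ref{l:flat} holds for some choice of phases. The proofs now apply unchanged. In Eq.~\eqref{eq:pointwise} the factor is still $2^n$, because $A$ depends only on $x$.
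\end{proof}

\subsection{Classical training}

The maximum mean discrepancy loss used to train IQP models is an average of squared differences between the expectation values $\langle Z_a\rangle$ of the model and of the data \cite{rudolph,recio}. These values can still be estimated after doping.

\begin{theorem}[Classical estimation]\label{t:train}
Consider a doped IQP circuit on $N$ qubits with $L\ge1$ gates in total, rank $\ell$, and $r$ zero-state phase gates. For any $a$, a classical algorithm estimates $\langle Z_a\rangle$ to additive error $\epsilon$, with failure probability $\eta$, in time $O\big(2^{\ell+O(r)}NL\,\epsilon^{-2}\log(2/\eta)\big)$. The same holds for the derivative of $\langle Z_a\rangle$ with respect to any one angle.
\end{theorem}

\begin{proof}
We have $\ket{0\cdots0}\bra{0\cdots0}=\E_sZ_s$. Replace each $R(\varphi)$ by $I+(e^{i\varphi}-1)Z_s$ with a fresh uniform $s$. This operator has mean $R(\varphi)$ and norm at most $3$. If $U$ and $U'$ are two independent copies of the modified circuit, then $\langle Z_a\rangle$ is the mean of $\bra{0\cdots0}U'^\dagger Z_aU\ket{0\cdots0}$.

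Let $V$ be spanned by $a$, the shifts of the circuit, and the $2r$ random strings. Then $|V|\le2^{\ell+2r+1}$. By Eq.~\eqref{eq:action}, every factor of $U'^\dagger Z_aU$ is block diagonal in the Hadamard basis, with one block for each coset of $V$. The matrix element is therefore the average, over cosets, of the expectation of the corresponding block in the uniform superposition on that coset. This expectation has modulus at most $9^r$, and it can be computed gate by gate in time $O(|V|NL)$. Sampling the strings and the coset and applying Hoeffding's inequality gives the estimate.

Each gate has a generator with at most two eigenvalues. So $\langle Z_a\rangle$ is a constant plus a sinusoid in each angle, and its derivative is a fixed multiple of the difference of two shifted values.
\end{proof}

The circuits of Theorem~\ref{t:exact} have $r\le1$ and $2^\ell\le n$, so they cost a factor $O(n)$ more than IQP circuits with the same number of gates. This holds for all values of the angles, and hence throughout training. Setting all $X$-rotations outside the last block to zero leaves an arbitrary IQP circuit. The model therefore also inherits the worst-case sampling hardness of Ref.~\cite{bjs}.

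\subsection{Optimality}

The lower bounds rest on two constraints on the wavefunction.

\begin{lemma}\label{l:invariants}
Let $f$ be prepared by a $t$-doped IQP circuit on any number of qubits. Then $\max|f|\le5\cdot2^{t/2}$. If the circuit is Pauli-doped, the profile of $f$ along the span of its shifts is identically one.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:action}, a block preserves $|f|$, and a Pauli rotation multiplies $\max|f|$ by at most $|\cos\theta|+|\sin\theta|\le\sqrt2$. A gate $R(\varphi)$ adds at most $2$, because $|\E f|\le1$. The first claim follows by induction, as $B+2\le\sqrt2B$ for $B\ge5$. For the second, a Pauli rotation with shift $s$ acts unitarily on each pair $\{x,x+s\}$, so it preserves the weight of every coset.
\end{proof}

Lemmas~\ref{l:prepare} and~\ref{l:invariants} together characterize the states of Pauli-doped circuits: $t$ doping gates prepare exactly those wavefunctions whose profile along some subspace of dimension at most $t$ is constant.

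\begin{lemma}\label{l:target}
Let $1\le d\le M$ and $(eM/d)^d\le2^n$. There are a distribution $p$ on $\F^n$ and characters $\varepsilon_1,\dots,\varepsilon_M$, which are $d$-wise independent uniform signs, with the following property. For every wavefunction $f$ with $m$ hidden qubits and output distribution $q$, there is a function $F(x,z)=\sum_jc_j(z)\varepsilon_j(x)$ such that
\begin{equation}
\E|F-f|^2=2\Delta(p,q),\qquad\E_z|c_j(z)|^2=1/M,\qquad|c_j(z)|^2\le2^m/M .
\end{equation}
\end{lemma}

\begin{proof}
Choose strings $y_1,\dots,y_M$ in turn, each different from all sums of fewer than $d$ earlier ones. This is the Gilbert--Varshamov construction, and it succeeds because there are fewer than $(eM/d)^d$ such sums. Any $d$ of the strings are linearly independent. Let $\varepsilon_j=\chi_{y_j}$, and let $p$ be uniform on the $y_j$.

Write the given state as $\sum_y\sqrt{q(y)}\ket{y}\ket{\xi_y}$ with unit vectors $\ket{\xi_y}$, and let $F$ be the wavefunction of $\sum_y\sqrt{p(y)}\ket{y}\ket{\xi_y}$. The squared distance of the two states is $2\Delta(p,q)$. The function $c_j$ is $M^{-1/2}$ times the wavefunction of $\ket{\xi_{y_j}}$, which gives the other two claims.
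\end{proof}

\begin{theorem}[Lower bounds]\label{t:lower}
There is an absolute constant $C$ such that the following hold, with no limit on the number of $X$-rotations.
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item If $n\ge8(m+t+2)$, some distribution $p$ has $\Delta(p,q)\ge2^{-t}/100$ for the output $q$ of every Pauli-doped circuit with $t$ doping gates and $m$ hidden qubits.
\item If $n\ge C2^t(m+1)$, some distribution $p$ has $\Delta(p,q)\ge2^{-C2^t}$ for the output $q$ of every $t$-doped circuit with $m$ hidden qubits.
\item A $t$-doped circuit without hidden qubits that exactly generates the uniform distribution on the strings of Hamming weight one has $t>\log_2n-7$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f$ be the wavefunction of the circuit.

(a) Use Lemma~\ref{l:target} with $d=8$ and $M=2^{m+t+3}$. Let $V\subseteq\F^{n+m}$ be the span of the shifts, and let $A$ be the profile of $F$ along $V$. The profile of $f$ is one, so the triangle inequality on each coset gives $2\Delta(p,q)\ge\E(\sqrt A-1)^2$.

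Fix $z$. For $v\in V$, the value $F((x,z)+v)$ is a linear form in the $\varepsilon_j(x)$, with coefficients of squared modulus at most $2^{-t-3}$. Separating real and imaginary parts, we get $A(x,z)=\sum_{j,k}Q_{jk}\varepsilon_j(x)\varepsilon_k(x)$. Here $Q$ is real and positive semidefinite, has rank at most $2^{t+1}$, and has diagonal entries at most $2^{-t-3}$. Let $\tau$ be its trace. Then $\sum_{j,k}Q_{jk}^2\ge2^{-t-1}\tau^2$ and $\sum_jQ_{jj}^2\le2^{-t-3}\tau$. For $Y=A-1$ this yields
\begin{equation}
w:=\E_xY^2=(\tau-1)^2+2\sum_{j\neq k}Q_{jk}^2\ge2^{-t}\Big((\tau-1)^2+\tau^2-\frac\tau4\Big)\ge\frac{2^{-t}}3 .
\end{equation}
Bonami's lemma states that a real polynomial of degree two in independent uniform signs satisfies $\E Y^4\le81(\E Y^2)^2$ \cite[Ch.~9]{odonnell}. It applies here by $8$-wise independence, and with Cauchy--Schwarz it gives $\E_x|Y|^3\le9w^{3/2}$. Since $(\sqrt A+1)^2\le4+2|Y|$, another use of Cauchy--Schwarz gives
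\begin{equation}
\E_x(\sqrt A-1)^2\ge\E_x\frac{Y^2}{4+2|Y|}\ge\frac{w^2}{4w+2\E_x|Y|^3}\ge\frac{w}{4+18\sqrt w}\ge\frac{2^{-t}}{50}.
\end{equation}
The last step uses that $w/(4+18\sqrt w)$ is increasing. Averaging over $z$ proves (a).

(b) Put $B=5\cdot2^{t/2}$ and $k=176B^2=4400\cdot2^t$. Use Lemma~\ref{l:target} with $d=4k$ and $M=8k\,2^m$, which is possible when $n\ge4k(m+3)$. We show that $F$ has a tail well above $B$, whereas $|f|\le B$ by Lemma~\ref{l:invariants}.

Let $\sigma(z)^2=\sum_j|c_j(z)|^2$, and fix $z$ with $\sigma(z)^2\ge1/2$. Either the real or the imaginary part of $F(\cdot,z)$ is a sum $G=\sum_jr_j\varepsilon_j$ with $\rho^2:=\sum_jr_j^2\ge\sigma(z)^2/2\ge1/4$. Moreover $r_j^2\le1/(8k)$. The moments of $G$ up to order $4k$ are those of a sum of independent signs. In the expansion of $\E G^{2k}$ all terms are nonnegative, and we keep those with $k$ distinct indices:
\begin{equation}
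\E G^{2k}\ge(2k-1)!!\prod_{j=0}^{k-1}\Big(\rho^2-\frac j{8k}\Big)\ge(2k-1)!!\,\Big(\frac{\rho^2}2\Big)^k .
\end{equation}
Comparison with Gaussian moments gives $\E G^{4k}\le(4k-1)!!\,\rho^{4k}$. We also have $(4k-1)!!/((2k-1)!!)^2=\binom{4k}{2k}/\binom{2k}{k}\le4^k$. By the Paley--Zygmund inequality,
\begin{equation}
\Pr_x\Big[G^{2k}\ge\tfrac12\E G^{2k}\Big]\ge\frac{(\E G^{2k})^2}{4\,\E G^{4k}}\ge\frac{16^{-k}}4 .
\end{equation}
Since $(2k-1)!!\ge(k/e)^k$, on this event $G^2\ge k\rho^2/11=16B^2\rho^2$. Then $|G|\ge2B$, and so $|F-f|\ge|G|/2\ge2\rho$. Consequently $\E_x|F-f|^2\ge16^{-k}\rho^2\ge16^{-k}\sigma(z)^2/2$.

The values of $z$ with $\sigma(z)^2\ge1/2$ contribute at least $1/2$ to $\E_z\sigma(z)^2=1$. Hence $\Delta(p,q)\ge2^{-4k-3}$, and $C=12\cdot4400$ works.

(c) Here $f(x)=n^{-1/2}\sum_j\omega_j(-1)^{x_j}$ with $|\omega_j|=1$. Either the real parts or the imaginary parts of the $\omega_j$ have absolute values summing to at least $n/2$. Choosing $x$ to align their signs gives $\max|f|\ge\sqrt n/2$. By Lemma~\ref{l:invariants}, $2^t\ge n/100$.
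\end{proof}

Part (a) with $t=0$, together with Theorem~\ref{t:approx}(c), shows that one gate $R(\varphi)$ achieves a smaller worst-case error than $n/8-2$ hidden qubits. Part (a) also shows that this gate cannot be dropped from Theorem~\ref{t:exact}: with Pauli rotations alone, exact universality needs $m+t=\Omega(n)$.

\subsection{Circuits of polynomial size}

We now count all gates. We first show that if an IQP circuit has few gates and nearly always outputs $0^n$, then almost all of its other outputs lie in a short list. The reason is that such a circuit can be rewritten with small angles. The rounding step below follows the granularity arguments for sparse Fourier spectra in Ref.~\cite{gopalan}.

\begin{lemma}\label{l:round}
Let $L\ge2$ be an integer, and let $\phi=\sum_{a\in T}\theta_a\chi_a$ be real with $|T|\le L$. Suppose $\E\dist(\phi,\Z)\le\eta\le1/(6L^2)$. Then there is a real function $\psi=\sum_{a\in T}\psi_a\chi_a$ with all $|\psi_a|\le\eta$ such that $\phi-\psi$ is integer-valued.
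\end{lemma}

\begin{proof}
Choose $k$ with $L\le2^k<2L$. For strings $u_1,\dots,u_k$ and $J\subseteq\{1,\dots,k\}$, write $u_J=\sum_{j\in J}u_j$.

Fix $a\in T$. There are $u_1,\dots,u_k$ such that each $b\in T\setminus\{a\}$ has $(a+b)\cdot u_j=1$ for some $j$, because a random choice fails with probability at most $(L-1)2^{-k}<1$. For such a choice and every $x$,
\begin{equation}
\theta_a=2^{-k}\sum_J\phi(x+u_J)\chi_a(x+u_J).
\end{equation}
For some $x$, the average over $J$ of $\dist(\phi(x+u_J),\Z)$ is at most $\eta$. Therefore $\theta_a=\kappa_a+\psi_a$ with $\kappa_a\in2^{-k}\Z$ and $|\psi_a|\le\eta$.

It remains to show that $\kappa=\sum_a\kappa_a\chi_a$ is integer-valued. Each difference $\chi_a(x)-\chi_a(x+u)$ equals $0$ or $2\chi_a(x)$. Hence $\sum_J(-1)^{|J|}\kappa(x+u_J)$ is an integer for all $x,u_1,\dots,u_k$. Suppose $\kappa(x_0)\notin\Z$. Then for all $u_1,\dots,u_k$, some nonempty $J$ has $\kappa(x_0+u_J)\notin\Z$. For random $u_j$, each of these $2^k-1$ points is uniform, so $\Pr[\kappa\notin\Z]>1/(2L)$. Wherever $\kappa\notin\Z$ we have $\dist(\phi,\Z)\ge2^{-k}-L\eta>1/(3L)$. This gives $\eta>1/(6L^2)$, a contradiction.
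\end{proof}

\begin{lemma}\label{l:list}
Let $q$ be the output distribution of an undoped IQP circuit with $L\ge1$ rotations and any number of hidden qubits. Let $S$ consist of $0^n$ and the visible parts of the $L$ generators. Then
\begin{equation}
1-q(S)\le100\,L^4\,\big(1-q(0^n)\big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\epsilon=1-q(0^n)$. We may assume $\epsilon\le1/(72L^4)$, since otherwise the right side exceeds $\epsilon$. Write the wavefunction as $f=e^{2\pi i\vartheta(x,z)}$, where $\vartheta$ has one character for each gate. The function $\phi(x,x',z)=\vartheta(x,z)-\vartheta(x',z)$ has at most $2L$ characters. By Eq.~\eqref{eq:output},
\begin{equation}
\epsilon=\E\,(1-\cos2\pi\phi)\ge8\,\E\dist(\phi,\Z)^2 .
\end{equation}
Lemma~\ref{l:round} therefore applies with $2L$ in place of $L$ and with $\eta=\sqrt{\epsilon/8}$. Setting $x'=0$ gives $f(x,z)=f(0,z)e^{iu(x,z)}$, where $u(x,z)=2\pi\psi(x,0,z)$ and $u^2\le2\pi^2L^2\epsilon$. As a function of $x$, $1+iu$ is a combination of the characters $\chi_y$ with $y\in S$. By Parseval's identity,
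\begin{equation}
1-q(S)\le\E|e^{iu}-1-iu|^2\le\tfrac14\max u^4\le\pi^4L^4\epsilon^2\le100\,L^4\epsilon^2 .
\end{equation}
\end{proof}

The cost in Theorem~\ref{t:train} depends on the rank of the circuit, however many Pauli rotations there are. So a single qubit may be doped arbitrarily often. Such a qubit can evaluate Boolean formulas by Barrington's commutator construction \cite{barrington}, as was shown for quantum branching programs by Ablayev, Moore and Pollett \cite{amp}. Part (a) below is an application of their idea.

\begin{theorem}[Exponential separation in size]\label{t:size}
\leavevmode
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item Let each output bit of $g:\{0,1\}^m\to\{0,1\}^n$ have a formula of depth $d$ over NOT and two-input AND and OR. Then the distribution of $g(z)$, for uniform $z$, is generated exactly by a Pauli-doped circuit of rank at most one, with $m+1$ hidden qubits and $O(n4^d)$ one- and two-qubit gates.
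\item For $1\le k\le n$, let $p_k$ output a uniform $n$-bit string with probability $2^{-k}$, and $0^n$ otherwise. A circuit as in (a) generates $p_k$ with $O(nk^2)$ gates. Every undoped IQP circuit with $\delta(p_k,q)\le2^{-k}/4$ has at least $2^{k/4}/5$ gates, whatever their weights and whatever the number of hidden qubits.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Call the extra hidden qubit $\star$. View a Boolean function $b(x,z)$ as a projector that is diagonal in the Hadamard basis of the other qubits. For $P\in\{X_\star,Z_\star\}$ put $G_P(\theta,b)=e^{i\theta\,b\otimes P}$. A single variable is the projector $(I-X_j)/2$, so it costs two rotations. Negation costs one more, since $G_P(\theta,1-b)=e^{i\theta P}G_P(-\theta,b)$. If $P'$ is the other element of $\{X_\star,Z_\star\}$, then
\begin{equation}
G_P(\theta,bb')=G_P(\tfrac\theta2,b)\,G_{P'}(\tfrac\pi2,b')\,G_P(-\tfrac\theta2,b)\,G_{P'}(-\tfrac\pi2,b'),
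\end{equation}
as one checks for $b'=0$ and $b'=1$ using $P'PP'=-P$. With De Morgan's law, a formula of depth $d$ costs $O(4^d)$ rotations, and all doping gates among them have the same shift. Finally $G_P(\pi,b)=(-1)^b$. Applying this with $b=x_jg_j(z)$ for $j=1,\dots,n$ produces the wavefunction $\chi_{g(z)}(x)$. By Eq.~\eqref{eq:output}, its output distribution is that of $g(z)$.

(b) For the upper bound take $g_j(z)=z_jz_{n+1}\cdots z_{n+k}$, which has depth $\lceil\log_2(k+1)\rceil$. For the lower bound, let the circuit have $L$ gates. The empty circuit is too far from $p_k$, so $L\ge1$. We may assume $L<2^{n-1}$, since otherwise the claim holds. The set $S$ of Lemma~\ref{l:list} then contains at most half of all strings, so $1-q(S)\ge2^{-k}/2-2^{-k}/4$. Also $1-q(0^n)\le\frac54\,2^{-k}$. Lemma~\ref{l:list} now gives $L^4\ge2^k/625$.
\end{proof}

\section{Discussion}\label{s:discussion}

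The non-universality of IQP generative models disappears after a very small departure from commutativity. A linear number of hidden qubits can be traded for $\log_2n+O(1)$ doping gates, and this number is both necessary and sufficient for our gate set. For a fixed accuracy $\epsilon$ and large $n$, the required number is $\log_2\log_2(1/\epsilon)+O(1)$, or $\log_2(1/\epsilon)+O(1)$ with Pauli rotations alone. In all these cases the loss and its gradient can still be estimated classically.

There are three limitations. First, Theorems~\ref{t:approx} and~\ref{t:exact} use exponentially many $X$-rotations, so they say nothing about the gain from doping a sparse ansatz. Theorem~\ref{t:size}(a) has polynomial size for $d=O(\log n)$, but it keeps hidden qubits as a source of randomness. Second, Theorem~\ref{t:train} concerns the cost of one estimate, and we make no claim about barren plateaus or the convergence of training. Third, the lower bound of Theorem~\ref{t:size}(b) relies on a rare event, and it is superpolynomial only when the permitted error is superpolynomially small. We do not know whether undoped IQP circuits of polynomial size, with hidden qubits, can approximate every efficiently samplable classical distribution to constant error.

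\end{document}
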